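# Optimal Offloading in Clustered D2D Caching Networks with Relaying: A Min–Max Formula and a Percolation Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile devices gather in clusters, yet the limits of device-to-device (D2D) caching are mostly known for uniformly spread devices. We determine how the layout affects the optimal offloading gain, which is the largest fraction of the requested traffic that can be served without the base station. The network is interference-limited, with path loss exponent above two, Rayleigh fading, fixed-rate unicast links, and relaying.

First, we treat every finite planar layout, with arbitrary demands and cache sizes, per-file coded placement, and unrestricted power control. Up to a constant factor, the maximum offloaded traffic equals the minimum cost of dividing the devices into clusters. A cluster pays the demand that its pooled caches could meet. A boundary pays its length, measured in units of the distance to the nearest device. When all devices have the same demands and cache size, independent whole-file probabilistic caching attains this order, and no layout beats the square lattice by more than a constant factor.

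Second, we treat a Thomas cluster process whose mean cluster size $\bar n$ grows. The scattering variance is of order $1/\ln\bar n$, the popularity is Zipf with exponent below one, and the window, load and library-to-cache ratio scale polynomially. Away from the phase boundaries, we find the exact limit of the optimal offloading gain. It is zero, one, or the percolation probability of a Poisson Boolean model. Probabilistic caching, equal powers and slotted ALOHA suffice to attain it.

**Index Terms.** D2D communication, probabilistic caching, offloading gain, Thomas cluster process, continuum percolation, multicommodity flow.

## I. Introduction

Caching turns the memory of nearby devices into a shared library. Its value depends on how many devices can pool their memories before interference exhausts the channel. Two bodies of work address this question.

The first derives scaling laws for uniform layouts. With $N_f$ files, caches of size $M$ and a heavy-tailed popularity, single-hop delivery gives each device a throughput of order $M/N_f$ [3], [4]. Relaying raises this to order $\sqrt{M/N_f}$ on a grid or a uniform random layout [5]–[7]. For uniformly random nodes, a given placement and large path loss, [8] characterizes the information-theoretic caching region within a subpolynomial factor. Particular non-uniform layouts have also been studied (see the review in [4]), but we know of no characterization of multi-hop offloading that covers arbitrary ones.

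The second models clustering through stochastic geometry. Afshang, Dhillon and Chong [2] analyze content placement in a Thomas cluster process (TCP). Amer *et al.* [1], our starting point, optimize probabilistic caching and slotted ALOHA in a TCP. There a device obtains files in one hop from its own cluster. Such analyses evaluate a fixed architecture. They leave open how much a clustered network could offload under the best placement, scheduling and routing, and which devices should pool their caches.

This paper answers these questions for the channel model of [1] with relaying allowed. The contributions are as follows.

- For every finite layout and arbitrary demands, we prove a constant-factor min–max formula for the optimal offloaded traffic, using per-file coding and unrestricted powers (Theorem 1). The constant is independent of the layout, library, caches and load.
- For identical demands and caches, we show that a truncated, cluster-dependent form of Zipf caching is order-optimal without coding. We also show that the square lattice is an order-optimal layout (Corollary 1).
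- For a TCP with large clusters, in the scaling regime of Section IV, we find the exact limit of the optimal offloading gain (Theorem 2). The continuum percolation threshold fixes the sustainable load. In an intermediate phase, the gain converges to the percolation probability itself.

Several earlier ideas enter the proofs. Alfano *et al.* [9], [10] bound the unicast capacity of clustered networks without caches, using sparse corridors between clusters. Cut bounds adapted to the local topology appear in [11]. Our schedule uses Kesselheim's power rule [12], guard zones in the spirit of [13], and the spreading of a virtual relay over many devices, as in [8]. The flow argument follows the planar multicut method of [14], [15]. Routing over percolation crossings comes from [17], and the principle that critical bottlenecks govern transport comes from [18].

Section II gives the model. Section III treats arbitrary layouts, and Section IV treats the TCP. Section V evaluates the thresholds, and Section VI concludes.

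## II. System Model

### A. System Setup

A *layout* is a set $\Phi\subset\mathbb R^2$ of $n\ge2$ devices, with $n$ finite. In each time slot, a scheduler selects directed links, no two of which share a device, and any positive transmit power for each link.

Power $P$ is received at distance $l$ as $Pgl^{-\alpha}$, where $\alpha>2$. The gains $g$ are independent unit-mean exponential variables, unknown to the scheduler. As in [1], noise is neglected and the base station (BS) uses a separate band.

A link delivers one file's worth of data if its signal-to-interference ratio (SIR) exceeds $\theta>0$. With mean signal $S$ and mean interference terms $I_k$, this has probability
$$\prod_k\left(1+\theta I_k/S\right)^{-1}.\tag{1}$$

A traffic matrix $f(u,v)$ is *supportable* if it can be split over relay paths so that, under some randomized schedule, each link's load is at most its probability of a successful transmission per slot. This is the usual throughput region of a queueing network [21]. The entries $f(v,v)$ need no transmission.

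Unless stated otherwise, $c$, $C$ and $O(\cdot)$ involve positive constants that depend only on $\alpha$ and $\theta$.

### B. Content Popularity and Caching Placement

The library has $N_f$ unit-size files. Device $v$ requests file $i$ at rate $\lambda_{vi}\ge0$ and has an integer cache size $M_v\ge0$.

Device $u$ stores a fraction $y_{ui}\in[0,1]$ of file $i$ under an ideal maximum distance separable code, as in [20]. Whole-file caching is the case $y_{ui}\in\{0,1\}$. Let $x_{uvi}\ge0$ be the rate at which $u$ supplies file $i$ to $v$. The BS supplies the remainder. The joint caching and communication problem is
$$
\begin{aligned}
\textbf{P1:}\quad T^*=\sup_{x,y}\ &\sum_{u,v,i}x_{uvi}\\
\text{s.t.}\ &\sum_i y_{ui}\le M_u,\qquad x_{uvi}\le\lambda_{vi}y_{ui},\qquad \sum_u x_{uvi}\le\lambda_{vi},\\
&f(u,v)=\sum_i x_{uvi}\ \text{ is supportable.}
\end{aligned}
$$
The optimal *offloading gain* is $\mathbb P_o^*=T^*/\sum_{v,i}\lambda_{vi}$. It is a long-run traffic fraction, whereas [1] considers the success of one scheduled request.

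In the *homogeneous case*, $M_v=M\ge1$ and $\lambda_{vi}=\zeta q_i$, where $\zeta>0$ and $q_1\ge q_2\ge\cdots$ sum to one. We write $F(m)=\sum_{i\le\min(m,N_f)}q_i$.

Under *probabilistic caching*, the devices fill their caches independently with at most $M$ whole files each. File $i$ is included with probability $b_i$. Any $b_i\in[0,1]$ with $\sum_i b_i\le M$ can be realized [19].

## III. Maximum Offloading Gain

A *boundary* $\Gamma$ is a finite, possibly empty, union of segments that avoids $\Phi$. Its *parts* are the sets of devices in the components of $\mathbb R^2\setminus\Gamma$. Let $\delta(z)$ be the distance from $z$ to the nearest device, and put
$$L(\Gamma)=\int_\Gamma\frac{|dz|}{\delta(z)}.$$
This is the quasihyperbolic length [22] in $\mathbb R^2\setminus\Phi$.

For $S\subset\Phi$, let $H(S)$ be the largest value of $\sum_{v\in S}\sum_{i\in\mathcal I}\lambda_{vi}$ over sets $\mathcal I$ of at most $\sum_{v\in S}M_v$ files. It is the demand that $S$ could meet alone if communication were free. The function $H$ is superadditive on disjoint sets. In the homogeneous case, $H(S)=\zeta|S|F(M|S|)$.

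We compare **P1** with a purely geometric clustering problem:
$$\textbf{P2:}\quad \mathcal E=\inf_\Gamma\Big\{L(\Gamma)+\sum_{S\text{ part of }\Gamma}H(S)\Big\}.$$

**Theorem 1.**

(a) *For every layout, all demands and all cache sizes,*
$$c\,\mathcal E\le T^*\le C\,\mathcal E.$$
*Moreover, every boundary $\Gamma$ satisfies*
$$T^*\le\sum_{S\text{ part of }\Gamma}H(S)+C\,L(\Gamma).\tag{2}$$

(b) *In the homogeneous case, probabilistic caching offloads at least $c\,\mathcal E$ in expectation. The devices are divided into sets, each with a cutoff $m$, and use*
$$b_i=\min\{1,\,Mq_i/F(m)\}\ \text{ for } i\le m,\qquad b_i=0\ \text{ for } i>m.\tag{3}$$

The proof uses three lemmas. The first bounds the traffic across a boundary.

**Lemma 1.** *In any supportable traffic matrix, the total rate between different parts of $\Gamma$ is at most $C\,L(\Gamma)$.*

*Proof:* See Appendix A. ∎

A matrix is *routable* in a graph if it can be carried as a multicommodity flow with unit edge capacities. The *cut* of a vertex partition is the number of edges that join different sets.

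**Lemma 2.** *For every layout there is a finite planar graph $G$, whose vertices include the devices, with the following properties.*

1. *If $f$ is routable in $G$, then $cf$ is supportable.*
2. *For every vertex partition, there is a boundary with $L(\Gamma)\le C\cdot\mathrm{cut}$ whose parts refine the induced partition of $\Phi$.*
3. *For every integer $k\ge1$, some vertex partition has at most $k$ devices per set and $\mathrm{cut}\le Cn/\sqrt k$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Let $\mathcal X\ni0$ be a polytope of nonnegative traffic matrices on a finite planar graph, and write $|f|=\sum_{u,v}f(u,v)$. Suppose that for every vertex partition, some $f\in\mathcal X$ has no traffic between different sets and satisfies $\mathrm{cut}+|f|\ge B$. Then some routable $f\in\mathcal X$ has $|f|\ge cB$.*

*Proof:* Give the edge capacity constraints multipliers $\ell_e\ge0$, and let $d_\ell$ be the resulting shortest-path distance. By linear programming duality, the largest routable $|f|$ is
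$$\min_{\ell\ge0}\Big\{\sum_e\ell_e+\max_{f\in\mathcal X}\sum_{u,v}f(u,v)\big(1-d_\ell(u,v)\big)\Big\}.$$
The Klein–Plotkin–Rao theorem [14], [15] states that a planar graph with lengths $\ell$ has a partition into sets of $d_\ell$-diameter at most $1/2$ with $\mathrm{cut}\le C_0\sum_e\ell_e$, where $C_0$ is absolute. Take the matrix $f$ that the hypothesis provides for this partition. The expression in braces is then at least $\mathrm{cut}/C_0+|f|/2\ge cB$. ∎

*Proof of Theorem 1:* Inside a part $S$, file $i$ is supplied at a total rate of at most
$$\Big(\sum_{v\in S}\lambda_{vi}\Big)\min\Big\{1,\sum_{u\in S}y_{ui}\Big\}.$$
The sum over $i$ is at most $H(S)$. Lemma 1 bounds the remaining traffic. This proves (2) and the upper bound in (a).

Let $\mathcal E_G$ be the minimum of $\mathrm{cut}+\sum_U H(U\cap\Phi)$ over vertex partitions $\{U\}$ of $G$. Lemma 2(2) and superadditivity give $\mathcal E\le C\mathcal E_G$.

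Let $\mathcal X$ consist of the matrices allowed by **P1** without its last constraint. For any partition, each set can cache its best files and serve itself, which gives $|f|=\sum_UH(U\cap\Phi)$. Lemma 3 therefore applies with $B=\mathcal E_G$, and Lemma 2(1) completes (a).

For (b), fix a partition attaining $\mathcal E_G$. Let $U$ be one of its sets, with $k\ge1$ devices. Let $k_0\ge1$ be the least integer with $F(Mk_0)\ge F(Mk)/4$, and put $m=Mk_0$ and $\xi=\zeta F(m)$. Then $\xi\le\zeta F(Mk)\le4\xi$.

Divide $U$ arbitrarily into pieces, and let $k'$ be the number of devices in pieces with at least $k_0$ devices. By minimality,
$$\mathrm{cut}+k'\zeta F(Mk)+\tfrac14k\zeta F(Mk)\ge k\zeta F(Mk),$$
where the cut is taken inside $U$. Hence $\mathrm{cut}+k'\xi\ge3k\xi/16$.

Apply Lemma 3 to the subgraph induced by $U$ and to the polytope
$$0\le f(u,v)\le\xi/k_0,\qquad f_v:=\sum_uf(u,v)\le\xi\qquad(u,v\in U\cap\Phi).\tag{4}$$
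Each of the $k'$ devices can receive $\xi$ from its own piece. So some $f$ satisfying (4) is routable inside $U$ and has $|f|\ge cH(U\cap\Phi)$.

We next convert a routable matrix satisfying (4) into whole-file deliveries. Use the placement (3), and put $\tilde q_i=q_i/F(m)$. Each holder $u$ of file $i$ offers $v$ the rate $f(u,v)\tilde q_i/(2b_i)$. Device $v$ accepts offers up to its demand $\xi\tilde q_i$. Since $\tilde q_i/b_i\le\tilde q_i+1/M$, the offers from $u$ to $v$ total at most $f(u,v)$ for every realization of the caches.

The files $i\le m$ with $\tilde q_i\ge1/(2m)$ have $\tilde q$-mass at least $1/2$. For each of them $b_i\ge1/(2k_0)$. The offers to $v$, divided by $\xi\tilde q_i$, are then independent variables $X_u\in[0,1]$ with total mean $f_v/(2\xi)$. Thus
$$\mathbb E\min\Big\{1,\sum_uX_u\Big\}\ge1-\prod_u(1-\mathbb EX_u)\ge\frac{f_v}{4\xi}.$$
The expected accepted traffic is therefore at least $|f|/8$.

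This attains a constant fraction of $\sum_UH(U\cap\Phi)$. The cut term of $\mathcal E_G$ may be much larger, however, and recovering it requires traffic between the sets $U$. The argument above therefore proves (b) only when that sum is a constant fraction of $\mathcal E_G$. Appendix C gives the general construction, which uses the same conversion. ∎

The next lemma needs no power control.

**Lemma 4.** *Suppose that the link loads are divided into $J$ classes, and that class $j$ uses links of length at most $t_j$. Suppose also that the class-$j$ load transmitted from any disc of radius $t_j$ is at most $c_0/J$, for a small constant $c_0$. Then equal powers and slotted ALOHA, with slots rotating among the classes, carry these loads.*

*Proof:* In the slots of its class, a link $(u,v)$ with load $f$ attempts independently with probability $2Jf$. Attempts that share a device are withdrawn.

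The probability of another attempt from within distance $2t_j$ of $v$ is $O(c_0)$. This covers all links that share a device with $(u,v)$. By (1) and $\alpha>2$, the more distant attempts cause an outage with probability $O(c_0)$. For small $c_0$, an attempt thus succeeds with probability at least $1/2$, and the link obtains rate $f$. ∎

**Corollary 1.** *In the homogeneous case, every layout and every integer $k\ge1$ satisfy*
$$\mathbb P_o^*\le F(Mk)+\frac{C}{\zeta\sqrt k}.\tag{5}$$
*If $n$ is a perfect square, then $\mathbb P_o^*$ is at most $C$ times its value for the $\sqrt n\times\sqrt n$ lattice.*

*Proof:* Inequality (5) follows from (2) and parts 2 and 3 of Lemma 2. The empty boundary also gives $\mathbb P_o^*\le F(Mn)$.

On the lattice, Lemma 4 lets all nearest-neighbor links carry a constant rate. By Lemma 1, $L(\Gamma)$ is then at least $c$ times the number of lattice edges between different parts. A set of $k\le n/2$ lattice points has at least $c\sqrt k$ outgoing edges. A part with more than $n/2$ devices has $H\ge\zeta nF(Mn)/4$. Therefore the lattice has
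$$\frac{\mathcal E}{\zeta n}\ge c\min\Big\{F(Mn),\ \inf_{k\ge1}\Big(F(Mk)+\frac1{\zeta\sqrt k}\Big)\Big\},$$
and Theorem 1(a) applies. ∎

## IV. Offloading Gain of the Thomas Cluster Process

Choose the unit of length so that the cluster density is $\lambda_p=1$. The cluster centers, or *parents*, are the points of a Poisson process in $W=[0,w]^2$. Each has a Poisson number of devices with mean $\bar n$. The devices are displaced from their parent by independent Gaussian vectors with covariance $\sigma^2I$.

We take the homogeneous case with $q_i\propto i^{-\beta}$ and a fixed $0\le\beta<1$. As $\bar n\to\infty$, let
$$\sigma^2\ln\bar n\to\eta,\qquad w=\bar n^{\omega},\qquad K:=N_f/M=\bar n^{\kappa+o(1)},\qquad\zeta=\bar n^{-\nu+o(1)},\tag{6}$$
where $\eta,\omega,\kappa,\nu\in(0,\infty)$ are fixed. We assume $\kappa<1+2\omega$, so that the network can store the library. Under this scaling of $\sigma$, the device density between clusters is a nontrivial power of $\bar n$.

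Place a disc of radius $r$ around each point of a unit-density Poisson process on $\mathbb R^2$. Let $p_\infty(r)$ be the probability that a typical disc lies in an unbounded component of the union, and let $r_c=\inf\{r:p_\infty(r)>0\}$. Define
$$\gamma=\min\Big\{\frac12,\frac{r_c^2}{4\eta}\Big\},\qquad
\nu_c=\begin{cases}\kappa/2,&\kappa<1,\\ \kappa/2+\gamma,&\kappa>1.\end{cases}$$

**Theorem 2.** *Under these assumptions, with $\kappa\ne1$, the following limits hold in probability:*
$$
\mathbb P_o^*\to
\begin{cases}
0,&\nu<\nu_c,\\
p_\infty\big(\sqrt{2\eta(2\nu-1)}\big),&\kappa>1\text{ and }\nu_c<\nu<1,\\
1,&\nu>\nu_c,\text{ and either }\kappa<1\text{ or }\nu>1.
\end{cases}
$$
*They are attained by probabilistic caching with $b_i=\min\{1,Mq_i\}$ at every device, equal powers, relaying, and the slotted ALOHA of Lemma 4 with at most three classes.*

*Proof:* See Appendix D. ∎

To interpret the result, put
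$$d(r)=\max\Big\{0,\ \frac12-\frac{r^2}{4\eta}\Big\}.\tag{7}$$
The sparse neck between two parents at distance $2r$ can carry about $\bar n^{d(r)}$ files per slot.

If $\kappa<1$, one cluster holds the library and the necks are irrelevant. The threshold then has the exponent of the uniform law $\sqrt{M/N_f}$ [7].

If $\kappa>1$, files must pass through many clusters and cannot avoid necks with $r\approx r_c$. This lowers the sustainable load by the factor $\bar n^{\gamma}$. In addition, each cluster must import $\bar n^{1-\nu}$ files per slot. For $\nu<1$, only necks with $d(r)>1-\nu$ can carry that load. The clusters that are served are those in the unbounded component formed by such necks.

## V. Numerical Illustration

Table I evaluates the thresholds for $\kappa=1.2$, using the numerical estimate $\pi r_c^2\approx1.128$ [25]. The entries come from the formulas and are not simulation results. A uniform layout has threshold exponent $0.6$.

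**Table I. Thresholds for $\kappa=1.2$**

| Overlap $\eta$ | Loss exponent $\gamma$ | Threshold $\nu_c$ | Percolation phase |
|---|---|---|---|
| 0.10 | 0.500 | 1.100 | absent |
| 0.25 | 0.359 | 0.959 | $0.959<\nu<1$ |
| 0.50 | 0.180 | 0.780 | $0.780<\nu<1$ |
| 1.00 | 0.090 | 0.690 | $0.690<\nu<1$ |

The loss exponent is maximal for $\eta\le r_c^2/2\approx0.18$ and decreases beyond that point. Wider scattering therefore helps once clusters relay for one another. For the single-hop architecture, [1] observes the opposite trend.

## VI. Conclusion

With relaying, per-file coding and unrestricted power control, the optimal offloaded traffic of any planar layout is determined within a constant by a geometric clustering problem. For large Thomas clusters in the regime (6), continuum percolation gives the exact limit of the offloading gain away from the phase boundaries.

We have not optimized the constants or treated those boundaries. Noise, rate adaptation, coded multicasting and cooperative transmission lie outside the model. Whether whole-file caching attains Theorem 1(a) for heterogeneous demands remains open.

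## Appendix A: Proof of Lemma 1

It suffices to fix the links and powers in one slot, and to bound the expected number of successful links that join different parts.

Consider the links of length at least $R/2$ with an endpoint in a given disc of radius $R$. We claim that only $O(1)$ of them succeed in expectation.

Order those with their transmitter in the disc by decreasing transmit power. Separately, order those with their receiver in the disc by decreasing mean received signal. A length $l\ge R/2$ satisfies $l+2R\le5l$. Hence, in either list, each earlier link causes a later one mean interference of at least $5^{-\alpha}$ times the later link's mean signal. By (1), the $j$-th link succeeds with probability at most $(1+\theta5^{-\alpha})^{-(j-1)}$. This proves the claim.

Now let a link $(s,r)$ of length $l$ join different parts. For $\varphi\in[-\pi/4,\pi/4]$, join $s$ to $r$ by the two equal sides of the isosceles triangle with signed base angle $\varphi$. Each such path meets $\Gamma$. An element $dz$ subtends an angle of at most $|dz|/|z-v|$ at $v$, so
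$$\frac\pi2\le\sum_{v\in\{s,r\}}\int_\Gamma\frac{\mathbf 1\{|z-v|\le l\}}{|z-v|}\,|dz|.$$

Sum this over the successful links that join different parts, and take expectations. For fixed $z$ and $j\ge0$, the claim shows that endpoints with $2^j\delta(z)\le|z-v|<2^{j+1}\delta(z)$ contribute $O(2^{-j}/\delta(z))$ to the integrand. Summing over $j$ and integrating gives $C\,L(\Gamma)$. ∎

## Appendix B: Proof of Lemma 2

**1) The graph.** The SIR and $L$ are invariant under scaling and translation. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large scale factors that put all device coordinates within $1/4$ of integers. After a shift by $(1/2,1/2)$, we may thus assume that the devices are at distance at least $1/4$ from the integer grid lines and at least $1000$ from each other.

Start from $Q_0=[-2^a,2^a]^2$, with the integer $a$ so large that $\Phi\subset Q_0$ and $L(\partial Q_0)\le16$. Recursively quarter every square of side $t>1$ whose distance to $\Phi$ is less than $t$. Call the final squares *tiles*.

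A tile $Q$ of side $t$ lies entirely within distance $5t$ of some device $v(Q)$. We take this to be the device in $Q$ if there is one. If $t>1$, then $\delta\ge t$ on $Q$. The sides of touching tiles therefore differ by a factor of at most four.

The vertices of $G$ are the tiles, and two tiles are adjacent if they share a segment. Each device is identified with its unit tile. The graph is planar and connected.

Every shared segment has $L\le4$. Given a partition with nonzero cut, take $\Gamma$ to be $\partial Q_0$ together with the segments of the cut edges. For zero cut, take $\Gamma$ empty. This proves part 2.

**2) Groups and arcs.** Put $N_0=\Phi$. Let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances at least $8^j$, and attach each point of $N_{j-1}$ to a nearest point of $N_j$.

The devices whose attachments lead to $x\in N_j$ form a *level-$j$ group* with center $x$. Its radius is less than $\frac87 8^j$. Let $A_j(v)$ be the level-$j$ group of $v$.

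We regard groups as sets, so a group may persist over several levels. It *ends at level $j$* if it is a group at level $j$ but not at level $j+1$. Under inclusion, the groups form a tree whose leaves are the devices. Each internal group has between $2$ and $O(1)$ children. Two facts will be used.

- **(G1)** Two distinct level-$j$ groups with centers $x,x'$ within distance $3\cdot8^j$ both end at level $j$. Indeed, if $x\notin N_{j+1}$, then its group merges with another. If $x\in N_{j+1}$, then $x'$ attaches to $x$.
- **(G2)** If a device $u\notin A_i(v)$ is within $100\cdot8^i$ of $v$, then a group containing $v$ ends at one of the levels $i,\dots,i+3$. This is clear if $u\in A_{i+3}(v)$. Otherwise, apply (G1) at level $i+3$.

Join each group that ends at level $j$ to the level-$(j+1)$ group containing it, and join each pair described in (G1). Each such connection gives two opposite *arcs* of level $j$.

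The *anchor* $z_e$ of a level-$j$ arc $e$ is the center of one of its two groups that ends at level $j$. Both groups lie within $19\cdot8^j$ of $z_e$. By packing, each group meets $O(1)$ arcs. For $R\ge1$, only $O(R^2)$ level-$j$ arcs are anchored in a disc of radius $R\,8^j$.

For a tile $Q$ of side $t$, let $j(Q)$ be the least $j$ with $8^j\ge100t$. Map $Q$ to $A_{j(Q)}(v(Q))$. The tile of a device $v$ maps to $\{v\}$.

If $Q,Q'$ are adjacent and $j(Q)\le j(Q')=j$, then $j\le j(Q)+1$ and $|v(Q)-v(Q')|\le8^j/10$. So consecutive terms of
$$A_{j(Q)}(v(Q)),\quad A_j(v(Q)),\quad A_j(v(Q'))$$
are equal or joined by arcs. A level-$j$ arc is used in this way by $O(1)$ edges of $G$, because their tiles have sides of order $8^j$ and lie within $O(8^j)$ of its anchor. Hence any flow routable in $G$ maps to a flow on the arcs with loads $O(1)$.

Contract every edge of $G$ whose two tiles map to the same group. There are fewer than $2n$ groups. The resulting planar multigraph thus has bounded degree, $O(n)$ vertices, and at most one device per vertex. By the planar separator theorem [16], deleting $O(n/\sqrt k)$ of its vertices leaves components with at most $k$ vertices. Making each deleted vertex a separate set proves part 3.

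**3) Contention.** For a group $A$, let $\mu_A$ be the law of the device reached by descending the tree through uniformly chosen children. A group $h$ generations below $A$ has $\mu_A$-mass at most $2^{-h}$.

In each slot, every arc $e=(A,A')$ independently draws $(s_e,r_e)\sim\mu_A\otimes\mu_{A'}$ and becomes a *candidate* with probability $p$. Order the arcs by decreasing level, breaking ties in a fixed way.

For a device $v$ and an arc $e'$ of level $j'$, the *reach* is the least $i\ge j'$ with $|v-z_{e'}|\le100\cdot8^i$. The *gap* is $g(v,e')=i-j'$. For given $v$, $i$ and $g$, there are $O(8^{2g})$ such arcs.

If $g\ge1$, then $v$ is farther than $10\cdot8^i$ from both groups of $e'$. Since $|s_{e'}-r_{e'}|\le38\cdot8^{j'}$,
$$\frac{|s_{e'}-r_{e'}|}{\operatorname{dist}(v,\{s_{e'},r_{e'}\})}\le4\cdot8^{-g}.\tag{8}$$

Let $e$ have level $j$, and let $v\in\{s_e,r_e\}$. Let $m_e(v,i)$ count the groups containing $v$ that end at levels in $[i,j]$. We say that $e$ *blocks* a later arc $e'$ if, for one of these two devices $v$, the reach $i$ and gap $g$ of $(v,e')$ satisfy $g\le m_e(v,i)$.

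*Claim A: For every draw and each $v\in\{s_e,r_e\}$, the sum of $8^{-\alpha g(v,e')}$ over the later arcs not blocked by $e$ is $O(1)$.*

The arcs with given $i$ and $g$ contribute $O(8^{-(\alpha-2)g})$. For $i>j$ we have $g\ge i-j$, so these terms have a bounded sum.

For $i\le j$ we have $g>m_e(v,i)\ge0$. The anchor is then a device farther than $100\cdot8^{i-1}$ from $v$, so it lies outside $A_i(v)$. By (G2), a group containing $v$ ends in $[i,i+3]$. Each value of $m_e(v,i)$ therefore occurs for at most four of the reaches $i\le j$ that contribute. Their total is $O\big(\sum_{m\ge0}8^{-(\alpha-2)m}\big)=O(1)$.

*Claim B: For every $e'$, $\sum_e\mathbb P(e\text{ blocks }e')=O(1)$.*

Fix the gap $g$, and hence the reach $i$. A blocking arc has level at least $i$. Its relevant device $v$ lies in one of the $O(1)$ level-$i$ groups that come within $100\cdot8^i$ of $z_{e'}$.

Since $m_e(v,i)\ge g$, the group from which $v$ was drawn is $h\ge g-1$ generations above that level-$i$ group. For each $h$ there are $O(1)$ possible arcs, and each makes such a draw with probability $O(2^{-h})$. Summing over $h$ and $g$ proves the claim.

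*Retain* a candidate $e$ if no candidate blocks it and if its two sums in Claim A, restricted to candidates, total at most $\tau$. Condition on $e$ being a candidate and on its draw. By the two claims and Markov's inequality, $e$ is retained with probability at least $1-Cp-Cp/\tau$. This is at least $1/2$ for a small constant $p=p(\tau)$.

Omit the retained arcs with $s_e=r_e$, and number the other retained links in order. By (8), they share no devices, and
$$\sum_{j>i}(l_j/d_{ij})^\alpha\le\tau':=4^\alpha\tau\quad\text{for every }i.\tag{9}$$
Here $l_j$ is the length of link $j$, and $d_{ij}$ is the least distance between endpoints of links $i$ and $j$.

**4) Powers.** We use the rule and argument of [12]. Put $a_{ki}=|s_k-r_i|^{-\alpha}$ and $P_1=1$, and for $i>1$ set
$$P_i=2\theta\,l_i^\alpha\sum_{k<i}P_ka_{ki}.$$
At link $i$, let $S$ be the mean signal, and let $I_<$ and $I_>$ be the mean interference from earlier and later links. Then $I_<\le S/(2\theta)$.

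Take $\tau'\le1$. For $j>\max(i,k)$, (9) and the triangle inequality give
$$|s_k-r_i|\le3\max\{|s_k-r_j|,\,|s_j-r_i|\}.$$
Hence $a_{kj}a_{ji}\le3^\alpha a_{ki}(a_{kj}+a_{ji})$. Using (9) again,
$$I_>=2\theta\sum_kP_k\sum_{j>\max(i,k)}l_j^\alpha a_{kj}a_{ji}\le4\theta\,3^\alpha\tau'\,(I_<+S+I_>).$$
For a small constant $\tau$, this gives $I_>\le S/(2\theta)$. By (1), every scheduled link succeeds with probability at least $\exp(-1)$.

Thus each arc $(A,A')$ obtains rate at least $c\,\mu_A(u)\mu_{A'}(v)$ on every link $u\to v$ with $u\ne v$. To carry a flow along a path of groups, replace each group $A$ by an independent device with law $\mu_A$. Since the arc loads are $O(1)$, part 1 follows. ∎

## Appendix C: Completion of the Proof of Theorem 1(b)

Define the scales $1=k_1<k_2<\cdots$ by letting $k_{j+1}$ be the least integer with $F(Mk_{j+1})\ge2F(Mk_j)$, as long as one exists. Put $\xi_j=\zeta F(Mk_j)$. Then $\xi_{j+1}\ge2\xi_j$. If $k_j$ is the largest scale not exceeding $k$, then $\zeta F(Mk)\le2\xi_j$.

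**1) A flow with all scales present.** Consider matrices $f=\sum_jf^j$ for which there are weights $a_{uj}\ge0$ with $\sum_ja_{uj}=1$ and
$$0\le f^j(u,v)\le\frac{a_{uj}\xi_j}{k_j},\qquad\sum_vf^j(u,v)\le a_{uj}\xi_j,\qquad\sum_j\frac1{\xi_j}\sum_uf^j(u,v)\le1.\tag{10}$$
They form a polytope containing $0$.

Take any partition of $G$. In a set with $k$ devices, choose the largest $k_j\le k$, and put $a_{uj}=1$ and $f^j(u,v)=\xi_j/k$ for all its devices $u,v$. This satisfies (10) and gives $|f|\ge\frac12\sum_UH(U\cap\Phi)$. By Lemma 3, some routable $f$ satisfying (10) has $|f|\ge c\,\mathcal E_G$.

**2) One scale per source.** Let $o_{uj}=\sum_vf^j(u,v)$ and $o_u=\sum_jo_{uj}$. By (10), $\sum_jo_{uj}/\xi_j\le1$. The scales with $\xi_j<o_u/2$ therefore carry at most half of $o_u$. Delete this traffic.

Let $j(u)$ be the least scale with $\xi_{j(u)}\ge o_u/2$, and let $f'$ be the remaining matrix. Then $|f'|\ge|f|/2$. Since $F(Mk)/k$ is nonincreasing in $k$,
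$$f'(u,v)\le\xi_{j(u)}/k_{j(u)},\qquad\sum_vf'(u,v)\le2\xi_{j(u)}.\tag{11}$$

The graph is undirected, so the flow can be reversed. From now on, $u$ is a *receiver* of scale $j(u)$, and $v$ supplies it at rate $g(v,u)=f'(u,v)/2$. By (11), a receiver of scale $j$ obtains at most $\xi_j$ in total and at most $\xi_j/k_j$ from each supplier. These are the constraints (4). However, one supplier may serve receivers of several scales.

**3) Mixing the cutoffs.** Let $g_{vj}$ be the traffic from $v$ to receivers of scale $j$. We now choose one cutoff for each supplier. Let $g_v=\sum_jg_{vj}$. A supplier whose traffic is concentrated on one scale $j$ can use the cutoff $Mk_j$, and the conversion in Section III then applies to that traffic without change. Receivers of different scales are distinct devices, so their accepted rates add. This offloads at least
$$\frac18\sum_v\max_jg_{vj}$$
in expectation.

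It remains to recover the traffic of a supplier whose receivers have many scales. For this we use the fact that the constraints in (11) can be imposed at both ends of the flow.

The matrices used as witnesses in step 1 are symmetric. We may therefore add to (10) the requirement that every $f^j$ be symmetric, and Lemma 3 still applies. Modify step 2 by letting $j(u)$ be the least scale with $\xi_{j(u)}\ge o_u/4$. Delete $f^j(u,v)$ whenever $j<j(u)$ or $j<j(v)$. Each of these two rules removes at most $|f|/4$. The remaining matrix $f''$ is symmetric, has $|f''|\ge|f|/2$, and satisfies
$$f''(u,v)\le\min\Big\{\frac{\xi_{j(u)}}{k_{j(u)}},\frac{\xi_{j(v)}}{k_{j(v)}}\Big\},\qquad\sum_uf''(u,v)\le4\xi_{j(v)}.$$

Now let the device of larger scale be the supplier. That is, redefine
$$g(u,v)=\tfrac14f''(u,v)\,\mathbf 1\{j(u)\ge j(v)\}.$$
By symmetry, $|g|\ge|f''|/8$. Moreover,
$$g(u,v)\le\frac{\xi_{j(u)}}{k_{j(u)}},\qquad\sum_u\frac{g(u,v)}{\xi_{j(u)}}\le1.\tag{12}$$

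**4) Whole files.** Device $u$ uses (3) with cutoff $m_u=Mk_{j(u)}$. Write $b_{ui}$ for its caching probabilities, and put $\tilde q_{ui}=q_i/F(m_u)$. Call a file $i\le m_u$ *eligible* for $u$ if $\tilde q_{ui}\ge1/(2m_u)$. The eligible files have $\tilde q_u$-mass at least $1/2$, and each has $b_{ui}\ge1/(2k_{j(u)})$.

If $u$ holds an eligible file $i$, it offers $v$ the rate $g(u,v)\tilde q_{ui}/(2b_{ui})$. As in Section III, the offers from $u$ to $v$ always total at most $g(u,v)$, so they are routable.

Divide the offers of file $i$ to $v$ by the demand $\zeta q_i=\xi_{j(u)}\tilde q_{ui}$. By (12), the results are independent variables in $[0,1]$ with total mean at most $1/2$. By the product bound of Section III, at least half of the offered rate is accepted in expectation. The expected offloaded traffic is thus at least $|g|/8\ge c\,\mathcal E_G$. Lemma 2(1) and $\mathcal E\le C\mathcal E_G$ prove Theorem 1(b) as stated. ∎

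## Appendix D: Proof of Theorem 2

### A. Preliminaries

Constants may now depend on all fixed parameters. Let $\varepsilon>0$ be small and $h=\ln^2\bar n$. We write $X\lesssim Y$ if $X\le\bar n^{O(\varepsilon)}Y$ for large $\bar n$, where the constant in the exponent does not depend on $\varepsilon$. "With high probability" (w.h.p.) means with probability tending to one.

Extend the parents to a Poisson process on $\mathbb R^2$. We use three standard facts about the union of its discs of radius $r$ [23, Ch. 3–4], [24, Ch. 9–10].

- **(F1)** For $r<r_c$, the component of a typical disc has diameter above $t$ with probability at most $Ce^{-ct}$.
- **(F2)** For $r>r_c$, a given $3t\times t$ rectangle has no lengthwise crossing inside the union with probability at most $Ce^{-ct}$.
- **(F3)** We have $0<r_c<\infty$. The function $p_\infty$ is continuous on $(r_c,\infty)$ and tends to $1$ at infinity.

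Call a device a *core device* if it is within $\varepsilon/2$ of its parent. Put $t_r=\bar n^{-d(r+\varepsilon)+\varepsilon}$, with $d$ as in (7). The following hold w.h.p.

- **(E1)** Every unit grid square has at most $\ln\bar n$ parents from $W$. Each of these parents has $(1+o(1))\bar n$ devices and $(1+o(1))\bar n$ core devices. Every device is within $h$ of its parent, and $n=(1+o(1))\bar nw^2$.
- **(E2)** Every square of side $t\ge\bar n^{-1/2}$ contains at most $\bar n^{1+\varepsilon}t^2$ devices.
- **(E3)** For any fixed $r\ge0$, every point within $r+\varepsilon$ of a parent in $W$ is within $t_r$ of a device.

Statement (E1) follows from Poisson and Gaussian tail bounds. Given the parents, the devices form a Poisson process whose intensity is at most $\bar n^{1+o(1)}$. A union bound over grid cells of side $\bar n^{-1/2}$ gives (E2).

If $d=d(r+\varepsilon)$ is zero, then (E3) follows from (E1). Otherwise, the intensity within $r+\varepsilon+o(1)$ of a parent is at least $\bar n^{2d-o(1)}$. Each relevant grid cell of side $\bar n^{-d+\min(d,\varepsilon)/2}$ is then empty with superpolynomially small probability, which gives (E3).

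Finally, Zipf's law gives
$$q_i\ge\frac{1-\beta}{N_f},\qquad F(Mk)\le\frac{(k/K)^{1-\beta}}{1-\beta}.\tag{13}$$
So parts with $o(K)$ devices contribute $o(\zeta n)$ in total to (2).

### B. Converse

If $\nu<\kappa/2$, then (5) with $k=\lfloor K\bar n^{-\varepsilon}\rfloor$ gives $\mathbb P_o^*\to0$. This settles $\kappa<1$. From now on, let $\kappa>1$.

Let $O_r$ be the union of the discs of radius $r$ around the parents in $W$. For a deterministic bounded region $R$, let $\Gamma(r,R)$ consist of the sides of those closed squares of the grid $\varepsilon\mathbb Z^2$ that meet $R\setminus O_r$. Each component of its complement either is the interior of one such square or meets $R$ only inside $O_r$.

A point $z\in\Gamma(r,R)$ is at distance at least $r-2\varepsilon$ from all parents in $W$. So either $\delta(z)\ge\varepsilon$, or the nearest device is displaced by at least $r-3\varepsilon$ from its parent. Such devices have mean density at most
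$$\Lambda=\bar n\exp\big(-(r-3\varepsilon)^2/(2\sigma^2)\big).$$
Consequently,
$$\mathbb E\,\frac{\mathbf 1\{z\in\Gamma(r,R)\}}{\delta(z)}\le\frac1\varepsilon+\int_0^\infty\frac{\min\{1,\pi\Lambda t^2\}}{t^2}\,dt=\frac1\varepsilon+2\sqrt{\pi\Lambda}.$$
Let $N_R$ be the number of grid squares that meet $R$. By Markov's inequality, w.h.p.
$$L(\Gamma(r,R))\lesssim N_R\,\bar n^{d(r)}.\tag{14}$$

*The case $\nu<\nu_c$.* Take $r=r_c-\varepsilon$ and $a=\bar n^{(\kappa-1)/2-\varepsilon}$. Let $R$ consist of the points within $h$ of the lines of the grid $a\mathbb Z^2$ and within $10a$ of $W$.

By (F1), w.h.p. all components of $O_r$ have diameter at most $h$. No path that avoids $\Gamma(r,R)$ can then traverse one of these strips. Every part thus lies in a square of side $3a$ and has $o(K)$ devices by (E2).

Since $N_R=O(w^2h/a)$ and $\nu_c=(\kappa+1)/2-d(r_c)$, (14) gives
$$\frac{L(\Gamma)}{\zeta n}\lesssim\bar n^{\nu-\nu_c}.$$
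For small $\varepsilon$, (2) yields $\mathbb P_o^*\to0$.

*The case $\nu_c<\nu<1$.* Put $r_*=\sqrt{2\eta(2\nu-1)}$. Then $d(r_*)=1-\nu$. Also $d(r_c)>1-\nu_c>1-\nu$, so $r_*>r_c$.

Fix $r>r_*$, and let $R$ be the $2h$-neighborhood of $W$. By (14),
$$\frac{L(\Gamma)}{\zeta n}\lesssim\bar n^{\nu-1+d(r)},$$
which tends to zero for small $\varepsilon$.

Every part lies in one grid square or in one component of $O_r$. If that set has diameter at most $h$, then the part has $o(K)$ devices by (E2). A core device in any other part has a parent whose component has diameter above $h$. By the ergodic theorem and (E1), the devices in these other parts form a fraction at most $p_\infty(r)+o(1)$.

Hence (2) gives $\mathbb P_o^*\le p_\infty(r)+o(1)$ in probability. Let $r\downarrow r_*$ and use (F3).

### C. Achievability

We form disjoint *communities*, each with at least $K\bar n^{\varepsilon}$ devices. By (13), $b_i\ge(1-\beta)/K$. In a community of size $k$, file $i$ therefore has at least $kb_i/2$ holders with probability $1-o(1)$, uniformly in $i$.

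When this happens, split each member's demand for file $i$ equally among its holders in the community. The requests left unserved are an $o(1)$ fraction of the members' demand, in probability.

Since $q_i/b_i\le q_i+1/M$, each ordered pair in the community exchanges rate at most $4\zeta/k$. So every member sends at most $4\zeta$ and receives at most $4\zeta$. It remains to route this traffic and to count the members.

*Relaying along a segment.* Suppose every point of a segment is within $r+\varepsilon$ of a parent. Mark points along it at spacing $t_r$, together with both ends, and relay through the devices nearest to the marks. By (E3), the hops have length at most $3t_r$. They form a class in Lemma 4.

A segment has $O(1)$ hops starting in a given disc of radius $3t_r$. It has none unless it passes within $4t_r$ of the disc's center. We call the largest total rate transmitted from such a disc the *congestion* of the class. Random routes are understood as fractional flows. By Lemma 4, it suffices that each congestion tends to zero.

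*Access segments.* Suppose each member $v$ is joined to a uniform point of a square or disc that contains $v$, has diameter of order $a\ge t_0$, and lies within $\varepsilon$ of a parent. This segment passes within $4t_0$ of $z$ with probability $O(t_0/(t_0+|v-z|))$. Only members within $O(a)$ of $z$ contribute. Summing over dyadic annuli with (E2), the congestion is
$$O(\zeta\bar n^{1+\varepsilon}t_0a)\lesssim\zeta\sqrt{\bar n}\,a.\tag{15}$$

*The case $\kappa<1$, $\nu>\kappa/2$.* Take a grid of side $a=t_0\sqrt K\,\bar n^\varepsilon$, which tends to zero for small $\varepsilon$. The communities are the sets of devices in those grid squares that lie entirely within $\varepsilon$ of a parent. They contain all core devices, and (E3) gives each at least $K\bar n^\varepsilon$ members.

Route each pair through a uniform point of its square. By (15), the congestion is $\lesssim\zeta\sqrt K$, which tends to zero for small $\varepsilon$. The offloading gain therefore tends to one.

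*The case $\kappa>1$, $\nu>\nu_c$, $\nu\ne1$.* Fix $r_2>r_c$ with $d(r_2)>1-\nu$. Any $r_2\in(r_c,r_*)$ works if $\nu<1$, and any $r_2>r_c$ works if $\nu>1$. Take $\varepsilon$ so small that $r_1=r_c+\varepsilon<r_2$. An *$r$-chain* is a sequence of distinct parents with consecutive distances at most $2r$.

Divide the plane into boxes of side $h$. Call a box *interior* if its distance from the complement of $W$ is at least $20h$. By (F2), w.h.p. every rectangle of three consecutive boxes near an interior box has a lengthwise crossing in $O_{r_1}$.

For an interior box $B$, the crossings of the four such rectangles that border it form a connected set surrounding $B$. The sets of adjacent boxes intersect. Choose as the *hub* of $B$ a parent whose $r_1$-disc meets this set. Hubs of adjacent boxes are then joined by $r_1$-chains within distance $O(h)$.

Call a parent in $B$ *served* if an $r_2$-chain within distance $10h$ of $B$ joins it to the hub of $B$. Any parent in $B$ with an unbounded $r_2$-component is served, because that component must meet the surrounding crossings. Hubs that are not near the edge of the interior region are also served. A parent is the hub of $O(1)$ boxes.

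Group the interior boxes into complete squares of side $a=\bar n^{(\kappa-1)/2+\varepsilon}$, rounded to a multiple of $h$. For small $\varepsilon$ we have $a=o(w)$, so these squares cover a fraction $1-o(1)$ of $W$.

The core devices of the served parents in one square form a community. It has at least $c(a/h)^2\bar n\ge K\bar n^\varepsilon$ members. By the ergodic theorem and (E1), the communities contain a fraction at least $p_\infty(r_2)-o(1)$ of all devices.

To connect members $u$ and $v$, first form a polygonal path from the parent of $u$ to the parent of $v$:

1. Follow the $r_2$-chain from the parent of $u$ to the hub of its box.
2. Follow $r_1$-chains between hubs, first along a row of boxes and then along a column.
3. Follow the $r_2$-chain from the final hub to the parent of $v$.

Translate this path by a uniform vector in the disc of radius $\varepsilon$. Join $u$ and $v$ to its ends by access segments.

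A translated segment of an $r$-chain stays within $r+\varepsilon$ of the parents. It passes within $4t_r$ of a given point with probability $O(t_r)$. By (E1), each chain has $\bar n^{o(1)}$ segments. Only $\bar n^{O(\varepsilon)}$ boxes have chains that can affect a given disc.

By (E1), the traffic that starts or ends in one box is $\lesssim\zeta\bar n$. Traffic that passes through a hub starts in its row or ends in its column within the community, so it is $\lesssim\zeta\bar na$. The three congestions therefore satisfy
$$
\begin{aligned}
\text{access segments:}&\quad\lesssim\zeta\sqrt{\bar n}\lesssim\bar n^{1/2-\nu},\\
r_2\text{-chains:}&\quad\lesssim\zeta\bar n\,t_{r_2}\lesssim\bar n^{1-\nu-d(r_2)},\\
r_1\text{-chains:}&\quad\lesssim\zeta\bar n\,a\,t_{r_1}\lesssim\bar n^{\nu_c-\nu}.
\end{aligned}
$$

All three exponents are negative, so Lemma 4 applies for small $\varepsilon$. The offloading gain is at least $p_\infty(r_2)-o(1)$ in probability. Let $r_2\uparrow r_*$ if $\nu<1$, and $r_2\to\infty$ if $\nu>1$. By (F3), this matches the converse. Letting $r_2$ and $\varepsilon$ vary slowly enough with $\bar n$ gives one sequence of schemes that attains the limit. ∎
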